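\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\DeclareMathOperator{\dist}{dist}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\F{\mathcal F}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}{Definition}

\begin{document}

\begin{frontmatter}
\title{A Square-Root Law for Observing Sparse Initial Data with Nonlinear Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\dot x=f(t,x)$ be a system in $\R^m$ with Lipschitz constant $L$ and $s$-sparse initial data in the unit ball. We look for one sensor $g$, independent of $f$, such that $f$ and $g(x(T))$ determine the initial data to a fixed small accuracy. For $0<LT<\pi/2$, a linear sensor needs at least $m\sin^2(LT)$ exact real outputs. We prove that the optimal number of bits for an arbitrary sensor has order
\[
s\ln(em/s)+\min\{m,\sqrt{sm}\,\tan(LT)\}.
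\]
Thus, for fixed $LT<\pi/2$, a discontinuous sensor with $O(\sqrt{sm})$ bits does what no matrix with $o(m)$ rows can do. The recovery is stable under state noise and sparsity defects, but we do not give an efficient algorithm. The same methods bound, from both sides, the largest Hausdorff dimension of a set whose chords avoid all nearly sparse directions.
\end{abstract}
\end{frontmatter}

\section{Introduction and Results}

A vector in $\R^m$ is $s$-sparse if it has at most $s$ nonzero entries. Compressed sensing recovers such vectors from far fewer than $m$ linear measurements; we refer to the book \cite{FR} for this theory. Tarfulea \cite{T} studied what happens when the vector is moved by a differential equation before it is measured. Consider
\begin{equation}\label{ivp}
\dot x(t)=f(t,x(t)),\quad 0<t\le T;\qquad x(0)=x^0.
\end{equation}
Here $f$ belongs to the class $\F_L$ of continuous maps $[0,T]\times\R^m\to\R^m$ with $\|f(t,x)-f(t,y)\|_2\le L\|x-y\|_2$. We write $\Phi_f(x^0):=x(T)$.

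Let $A$ be an $n\times m$ matrix with restricted isometry constant $\delta_{2s}<1$. It is shown in \cite{T} that $Ax(T)$ determines $s$-sparse initial data if
\[
LT<\ln\Big(1+\frac{\sqrt{1-\delta_{2s}}}{\|A\|}\Big),
\]
and that the recovery is stable under stronger conditions. One matrix serves the whole class $\F_L$, but only for a short time. Since $n\|A\|^2\ge m(1-\delta_{2s})$, the condition forces $LT<\sqrt{n/m}$. Later work on sparse observability, such as \cite{DY,JM}, treats linear systems observed at several times.

No choice of matrix improves this order. A standard trace argument (cf.\ \cite{CDD}), recalled at the start of Section 2, shows that $n\ge m\sin^2(LT)$ is necessary when $LT<\pi/2$. We therefore replace $A$ by an arbitrary map $g$ on $\R^m$, called a sensor, and count the bits it returns.

{\bf Question 1:} How many bits of information about $x(T)$ are needed to determine sparse initial data, if one sensor must serve all of $\F_L$?

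{\bf Question 2:} Can the initial data be reconstructed stably from so few bits?

Throughout, $1\le s\le m/2$ and $\theta:=LT\in(0,\pi/2)$. We denote by $B$ the closed Euclidean unit ball and by $\Sigma_k$ the set of $k$-sparse vectors. The vector $x_{[k]}$ keeps $k$ entries of $x$ of largest modulus and has zeros elsewhere. The letters $c$ and $C$ stand for positive absolute constants.

\begin{Def}
Let $\eta\ge0$. A sensor $g$ is called $\eta$-observing if, for all $f\in\F_L$ and all $a,a'\in\Sigma_s\cap B$,
\[
g(\Phi_f(a))=g(\Phi_f(a'))\quad\mbox{implies}\quad\|a-a'\|_2\le\eta.
\]
For $\eta>0$, let $\beta(\eta)$ be the least $\beta$ for which there is an $\eta$-observing sensor $g:\R^m\to\{0,1\}^\beta$.
\end{Def}

For linear $g$ and $\eta=0$, this is the $s$-sparse observability of \cite{T}, required for every $f\in\F_L$. The restriction to $B$ is then immaterial, by scaling. Put
\[
H:=s\ln(em/s),\qquad D:=\min\{m,\sqrt{sm}\,\tan\theta\}.
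\]
Our first result answers Question 1. Its lower bound assumes nothing about the sensor, not even measurability.

\begin{thm}\label{bits}
If $0<\eta\le1/64$, then
\[
c\Big(H+(s+D)\ln\frac1\eta\Big)\le\beta(\eta)\le C(H+D)\ln\frac1\eta.
\]
\end{thm}

For fixed $\eta$, both sides have order $H+D$. They agree uniformly in $\eta$ once $\tan\theta\ge\sqrt{s/m}\,\ln(em/s)$, and they never differ by more than a factor $C\ln(em/s)$.

In terms of time, take $\eta=1/64$ and a budget of $\beta$ bits with $CH\le\beta\le cm$. The limiting observation time then satisfies
\[
\tan(LT)\asymp\frac{\beta}{\sqrt{sm}},
\]
whereas $n$ exact linear measurements require $\sin(LT)\le\sqrt{n/m}$. For example, at $T=1.5/L$ a matrix needs more than $0.99m$ rows, while $O(\sqrt{sm})$ bits suffice. Since $\F_L$ increases with $L$, the theorem also shows that $cm\ln(1/\eta)$ bits are necessary whenever $LT\ge\pi/2$.

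A simple example explains why discontinuity helps. For $s=1$ and fixed $\theta$, the task will reduce to separating points $x,y$ with $\|x-y\|_\infty\ge1$ and $\|x-y\|_2\le r$, where $r$ is a constant. Given an integer $q$, there is a shift $j/q$, $0\le j<q$, such that at most $m/q$ of the numbers $x_i-j/q$ are at distance less than $1/(2q)$ from $\Z$. Round $x$ and $y$ down after this shift. The resulting integer vectors differ in at least one and at most $m/q+4q^2r^2$ places. With $q\approx m^{1/3}$, the index $j$ and a Reed--Solomon syndrome of the rounded vector therefore separate $x$ from $y$ using $O(m^{2/3}\ln m)$ bits. To reach $\sqrt m$, we replace the cubes of this rounding by rounder cells.

For Question 2, let $x^0\in B$ be arbitrary, and suppose that the state is perturbed before it is sensed:
\[
b=g(\Phi_f(x^0)+\zeta),\qquad\|\zeta\|_2\le\epsilon.
\]
We reconstruct $x^0$ by solving the following problem, which has a solution by compactness:
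\[
(P)\qquad\mbox{Find }x^*\in\arg\min_{a\in\Sigma_s\cap B}\dist\big(\Phi_f(a),g^{-1}(b)\big).
\]

\begin{thm}\label{stable}
Let $0<\eta\le1/64$. There is a sensor with at most $C(H+D)\ln(1/\eta)$ bits such that, for all $f\in\F_L$, $x^0\in B$ and $\|\zeta\|_2\le\epsilon$, every solution of $(P)$ satisfies
\[
\|x^*-x^0\|_2\le\eta+\frac{C}{\sin2\theta}\big(\|x^0-x^0_{[s]}\|_2+\epsilon\big).
\]
\end{thm}

When $LT\le\pi/4$, one may use the sensor for $\theta=\pi/4$. This gives an absolute stability constant with $O(\sqrt{sm}\ln(1/\eta))$ bits. If $4s\le m$, the $l_1$ defect used in \cite{T} is obtained by doubling $s$, since $\|x-x_{[2s]}\|_2\le s^{-1/2}\|x-x_{[s]}\|_1$.

Both theorems concern the cone of vectors within angle $\theta$ of a $2s$-sparse direction,
\[
\Gamma_\theta:=\{h\ne0:\ \|h_{[2s]}\|_2\ge\|h\|_2\cos\theta\}.
\]
Our last result gives their geometric counterpart.

\begin{thm}\label{dimension}
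Let $d$ be the supremum of the Hausdorff dimensions of the sets $E\subset\R^m$ with $(E-E)\cap\Gamma_\theta=\emptyset$. Then
\[
cD\le m-d\le C(H+D).
\]
Moreover, every continuous $0$-observing sensor $g:\R^m\to\R^n$ has $n\ge cD$.
\end{thm}

For instance, among sets with no chord within $45^\circ$ of a two-dimensional coordinate plane, the least codimension has order $\sqrt m$. A $C^1$ submanifold with this property has codimension at least $m/2$.

The cells we use are a variant of the spherical cubes of Kindler, O'Donnell, Rao and Wigderson \cite{KORW}, which grew out of work of Raz \cite{R}; see also \cite{AK}. The selection of cells follows min-wise hashing \cite{Br}. Our lower bound belongs to the Fourier method for sets with forbidden differences (see \cite{OV}), with a test function adapted to sparse directions and iterated over scales.

The closest quantitative results that we know are the following. For $T=0$, recovery from $O(H\ln(1/\eta))$ binary measurements is proved in \cite{BFNPW}. Partitions for which every sup-norm ball meets few cells are studied in \cite{V}. Gaps between linear and nonlinear deterministic summaries occur for $l_2$ heavy hitters \cite{KPW}, where insertion-only streams need space $\sqrt m$ up to logarithms, and strict turnstile streams of length $O(m)$ can be handled in $O(m^{2/3})$ words. There the error is relative to the vector being summarized. Here the states are arbitrary and only their difference is controlled.

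We note the limits of our results. The sensors are obtained by a probabilistic argument, and we do not claim that they or $(P)$ can be computed efficiently. The lower bounds concern sensors that serve all of $\F_L$, and they use the fact that, as in \cite{T}, no bound is imposed on $f(t,0)$. Finally, $0$-observing sensors of class $C^1$ need $m\sin^2\theta$ outputs, and we do not know whether merely continuous ones can approach the bound $cD$.

\section{Proofs of Results}

We write $|E|$ for Lebesgue measure, and $\Gamma_\theta^\circ$ for the open cone defined like $\Gamma_\theta$ but with strict inequality. The first lemma removes the dynamics from the problem.

\begin{lem}\label{flow}
{\rm(i)} Let $f\in\F_L$, $a\ne a'$ and $h=\Phi_f(a)-\Phi_f(a')$. Then
\[
\tfrac15\|a-a'\|_2\le\|h\|_2\le5\|a-a'\|_2.
\]
If $a,a'\in\Sigma_s$, then $h\in\Gamma_\theta$.

{\rm(ii)} If $g$ is $\eta$-observing, $x-y\in\Gamma_\theta$ and $\eta<\|x-y\|_2\le1$, then $g(x)\ne g(y)$.
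\end{lem}

\begin{proof}
(i) The difference $h(t)$ of the two solutions satisfies $\|\dot h\|_2\le L\|h\|_2$. Gronwall's inequality in both time directions gives the length bounds, because $e^{\pi/2}<5$. The unit vector $h(t)/\|h(t)\|_2$ has speed at most $L$, so it turns through an angle of at most $\theta$.

(ii) Choose $v\in\Sigma_{2s}$ with the same length as $x-y$ and at angle at most $\theta$ from it. Write $v=a-a'$, where $a,a'\in\Sigma_s\cap B$ have disjoint supports. A plane rotation gives a skew-symmetric $\Omega$ with $\|\Omega\|\le L$ and $e^{T\Omega}v=x-y$. The matrix $\int_0^Te^{t\Omega}dt$ is invertible, since its symmetric part is positive definite. Hence there is a vector $w$ such that $f(t,z)=\Omega z+w$ satisfies $\Phi_f(a)=x$. Then $\Phi_f(a')=y$, while $\|a-a'\|_2>\eta$.
\end{proof}

This gives the bounds for linear and smooth sensors quoted above. If a subspace $V$ has codimension at most $n$, then the coordinate vectors satisfy $\sum_j\dist(e_j,V)^2\le n$. Thus $V$ meets $\Gamma_\theta^\circ$ when $n<m\sin^2\theta$. In that case, taking $V=\ker A$ shows that no function of $Ax$ is $\eta$-observing for any $\eta<1$. If $g:\R^m\to\R^n$ is $C^1$, then near a point of maximal rank its level set is a manifold of codimension at most $n$. Taking for $V$ its tangent space, we find short chords in $\Gamma_\theta^\circ$, so $g$ is not $0$-observing.

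\subsection{Proof of Theorem~\ref{bits}: the upper bound}

We need a subset of the cube whose volume grows slowly under Euclidean enlargement. The next lemma is a form of the spherical cube estimate of \cite{KORW,AK}; we include a short proof.

\begin{lem}\label{cell}
For all $\kappa,r>0$ there is a compact set $K\subset[-\kappa,\kappa]^m$ with $|K|>0$ and $|K+rB|\le e^{7r\sqrt m/\kappa}|K|$.
\end{lem}

\begin{proof}
By scaling, let $\kappa=1$. Put $\lambda=\sqrt m/r$ and
\[
\chi(t)=\max\{1-|t|,0\},\qquad\phi(t)=\sup_{v\in\R}\chi(t+v)^2e^{-\lambda v^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\chi(t+v)^2\le(\chi(t)+|v|)^2\le(\chi(t)^2+\lambda^{-1})(1+\lambda v^2),
\]
so $\phi\le\chi^2+\lambda^{-1}$. For $|t|=1+u$ with $u\ge0$, we also have
\[
\phi(t)\le\sup_{w\ge0}w^2e^{-\lambda(u+w)^2}\le\lambda^{-1}e^{-\lambda u^2}.
\]
Since $\int\chi^2=2/3$ and $\lambda^{-3/2}\le\lambda^{-1}+\lambda^{-2}$,
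\[
\int\phi\le\frac23+\frac2\lambda+\frac{\sqrt\pi}{\lambda^{3/2}}
\le\frac23\Big(1+\frac6\lambda+\frac3{\lambda^2}\Big)\le e^{6/\lambda}\int\chi^2.
\]
Let $G(x)=\prod_j\chi(x_j)^2$ and $G^+(x)=\max_{\|u\|_2\le r}G(x+u)$. Then $G^+(x)\le e^{\lambda r^2}\prod_j\phi(x_j)$. With $K_t=\{G\ge t\}$, we have $\{G^+\ge t\}=K_t+rB$, and so
\[
\int_0^1|K_t+rB|\,dt=\int G^+\le e^{\lambda r^2+6m/\lambda}\int G
=e^{7r\sqrt m}\int_0^1|K_t|\,dt.
\]
Some $K_t$ with $0<t<1$ therefore has the required properties.
\end{proof}

\begin{lem}\label{color}
There is a map $g_0:\R^m\to\{1,\dots,M\}$, with $\ln M\le C(H+D)$, such that $g_0(x)\ne g_0(y)$ whenever $x-y\in\Gamma_\theta$ and $1\le\|x-y\|_2\le2$.
\end{lem}

\begin{proof}
We may assume that $\sin\theta\ge\sqrt{s/m}$. Indeed, increasing $\theta$ to this value enlarges the cone and gives $D\le\sqrt2\,s\le2H$. Put
\[
\ell=\max\Big\{\frac{\cos\theta}{\sqrt{2s}},\frac1{\sqrt m}\Big\}\le1,
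\qquad\mbox{so that}\qquad\frac{\sqrt m\sin\theta}{\ell}\le\sqrt2\,D.
\]
Every $h\in\Gamma_\theta$ with $1\le\|h\|_2\le2$ satisfies $\|h\|_\infty\ge\ell$ and $\|h-h_{[2s]}\|_2\le2\sin\theta$.

Let $\Lambda=(2m)^{-1}\Z^m$. Let $U$ consist of $0$ and all points of $\Lambda$ within sup-distance $1/(2m)$ of such an $h$. Then $U=-U$ and
\begin{equation}\label{gap}
\ell/2\le\|w\|_\infty\le3\quad\mbox{for all }w\in U\setminus\{0\}.
\end{equation}
Each point of $U$ is within Euclidean distance $3\sin\theta$ of $\Sigma_{2s}\cap2B$. The latter set has a $\sin\theta$-net with at most
\[
\binom m{2s}\Big(1+\frac4{\sin\theta}\Big)^{2s}
\le\Big(\frac{em}s\Big)^{2s}\Big(\frac{25m}s\Big)^s\le e^{6H}
\]
points. Thus $U$ is covered by at most $e^{6H}$ balls of radius $4\sin\theta$. Take $K$ from Lemma~\ref{cell} with $\kappa=\ell/5$ and $r=4\sin\theta$. Then
\[
\alpha:=|K|/|U+K|\ge e^{-6H-200D}.
\]

Let $z_1,z_2,\dots$ be independent uniform points of the torus $\R^m/8\Z^m$, into which $U+K$ embeds. For $x\in\Lambda$, let $i(x)$ be the first index with $z_i\in x+U+K$. Call $x$ accepted if $z_{i(x)}\in x+K$. This happens with probability $\alpha$.

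Suppose that $x$ and $y$ are accepted and $x-y\in U$. Since $x+K\subset y+U+K$, we have $i(y)\le i(x)$, and by symmetry $i(y)=i(x)$. Hence $x-y\in K-K+8\Z^m$. As $K-K\subset[-2\ell/5,2\ell/5]^m$, the bounds \eqref{gap} force $x=y$.

Repeat the experiment independently $M=\lfloor\alpha^{-1}m\ln(16m)\rfloor+1$ times. There are $(16m)^m$ classes in $\Lambda/8\Z^m$, and $(16m)^m(1-\alpha)^M<1$. So, for some outcome, every lattice point is accepted in at least one round. For $x\in\R^m$, round its coordinates down to a point $[x]\in\Lambda$, and let $g_0(x)$ be the first round in which $[x]$ is accepted.

If $x,y$ are as in the statement, then $[x]-[y]\in U\setminus\{0\}$, and so $g_0(x)\ne g_0(y)$. Finally, $\ln M\le C(H+D)$ because $H\ge\ln(em)$.
\end{proof}

Now define
\begin{equation}\label{sensor}
g(x)=\big(g_0(2^jx)\big)_{-3\le j\le\lceil\log_2(8/\eta)\rceil}.
\end{equation}
This sensor uses at most $C(H+D)\ln(1/\eta)$ bits, and
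\begin{equation}\label{separate}
g(x)\ne g(y)\quad\mbox{if }x-y\in\Gamma_\theta\mbox{ and }\eta/8\le\|x-y\|_2\le16.
\end{equation}
By Lemma~\ref{flow}(i), it is $\eta$-observing.

\subsection{Proof of Theorem~\ref{bits}: the lower bound}

We show that a set with no chord in $\Gamma_\theta^\circ$ must gain Fourier mass from scale to scale. Let $V_k$ be the set of vectors with $k$ entries equal to $\pm k^{-1/2}$ and all other entries zero. We use the convention $\widehat\mu(\xi)=\int e^{-i\langle\xi,x\rangle}d\mu(x)$.

\begin{lem}\label{positive}
Let $1\le k\le m/12$, and let $W$ be the Fourier transform of the uniform probability measure on $V_k$. Then $W(\xi)\ge3^{-k}$ whenever $\|\xi\|_2\le\sqrt{km}/2$.
\end{lem}

\begin{proof}
Put $c_j=\cos(\xi_j/\sqrt k)$, so that $\sum_j(1-c_j)\le\|\xi\|_2^2/(2k)\le m/8$. Let $\sigma_l(S)$ be the $l$-th elementary symmetric polynomial in $(c_j)_{j\in S}$, with $\sigma_0=1$ and $\sigma_{-1}=0$. We prove by induction on $l=1,\dots,k$ that
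\begin{equation}\label{ratio}
\sigma_l(S)\ge\frac m{3l}\,\sigma_{l-1}(S)>0\quad\mbox{whenever }\#S\ge m-k+l.
\end{equation}
For $j\in S$, put $\rho_j=\sigma_{l-2}(S\setminus j)/\sigma_{l-1}(S\setminus j)$. The denominator is positive and $0\le\rho_j\le1/3$. This is trivial for $l=1$ and follows from the induction hypothesis for $l>1$. We have
\[
\sigma_{l-1}(S)=(1+c_j\rho_j)\sigma_{l-1}(S\setminus j)>0,\qquad
l\sigma_l(S)=\sum_{j\in S}c_j\sigma_{l-1}(S\setminus j).
\]
Therefore
\[
\frac{l\sigma_l(S)}{\sigma_{l-1}(S)}
=\sum_{j\in S}\Big(c_j-\frac{c_j^2\rho_j}{1+c_j\rho_j}\Big)
\ge\sum_{j\in S}\Big(c_j-\frac12\Big)\ge\frac{\#S}2-\frac m8\ge\frac m3,
\]
which proves \eqref{ratio}. It follows that
\[
W(\xi)=\binom mk^{-1}\sigma_k(\{1,\dots,m\})
\ge\binom mk^{-1}\frac{(m/3)^k}{k!}\ge3^{-k}.\qedhere
\]
\end{proof}

\begin{lem}\label{growth}
Let $k,p$ be integers with $1\le k\le m/12$ and $p\ge7k$. Put
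\[
R=\sqrt{km}/2,\qquad Z=V_k+(4p/R)B.
\]
Let $\mu$ be a nonzero finite positive measure on a compact set $F$, and put $I(r)=\int_{\|\xi\|_2\le r}|\widehat\mu|^2d\xi$. If $t>0$, $(F-F)\cap tZ=\emptyset$ and $r=R/(2t)$, then
\[
I(r')>(r'/r)^{p/2}I(r)\quad\mbox{for some }r'\ge4r.
\]
\end{lem}

\begin{proof}
After a dilation we may take $t=1$, so $r=R/2$. Define
\[
\psi(\xi)=\Big(\frac{\sin(\|\xi\|_2/r)}{\|\xi\|_2/r}\Big)^{2p}.
\]
By finite propagation speed for the wave equation, $\sin(\tau\|\xi\|_2)/\|\xi\|_2$ is the Fourier transform of a distribution supported in $\tau B$. Hence $W\psi$ is the Fourier transform of a distribution supported in $V_k+(2p/r)B=Z$.

Let $\varphi_\varepsilon$ be a smooth probability density supported in $\varepsilon B$. For small $\varepsilon$, the autocorrelation of $\mu*\varphi_\varepsilon$ is a smooth, compactly supported function that vanishes near $Z$. Pairing it with this distribution gives
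\begin{equation}\label{zero}
\int W\psi\,|\widehat\mu|^2|\widehat\varphi_\varepsilon|^2d\xi=0.
\end{equation}
Lemma~\ref{positive}, together with $|W|\le1$ and $\sin^21>2/3$, yields
\[
\begin{array}{ll}
W\psi\ge3^{-k}(2/3)^p&\mbox{if }\|\xi\|_2\le r,\\[2pt]
W\psi\ge0&\mbox{if }r<\|\xi\|_2\le2r,\\[2pt]
W\psi\ge-4^{-pj}&\mbox{if }2^jr<\|\xi\|_2\le2^{j+1}r,\ j\ge1.
\end{array}
\]
We insert these bounds in \eqref{zero}. Since $|\widehat\varphi_\varepsilon|\le1$ and $\widehat\varphi_\varepsilon\to1$ locally uniformly as $\varepsilon\to0$, we obtain
\[
3^{-k}(2/3)^pI(r)\le\sum_{j\ge1}4^{-pj}I(2^{j+1}r).
\]
If the conclusion failed, the right side would be at most
\[
I(r)\sum_{j\ge1}2^{-2pj+p(j+1)/2}\le2^{1-p}I(r).
\]
As $I(r)>0$, this would give $(4/3)^p\le2\cdot3^k$. But $(4/3)^p\ge(4/3)^{7k}>7^k$, a contradiction.
\end{proof}

\begin{lem}\label{parameters}
If $D\ge10^5s$, then $k$ and $p$ in Lemma~\ref{growth} can be chosen so that $D/10^4\le p<m$ and $Z\subset\{h\in\Gamma_\theta^\circ:\ 1/2\le\|h\|_2\le3/2\}$.
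\end{lem}

\begin{proof}
It suffices to find $k\ge1$ and $0<\delta\le1/2$ with
\begin{equation}\label{choice}
V_k+\delta B\subset\Gamma_\theta^\circ,\qquad\delta\sqrt{km}\ge\max\{56k,D/320\}.
\end{equation}
Indeed, then $k\le m/112^2$, and $p=\lfloor\delta\sqrt{km}/8\rfloor$ satisfies $p\ge7k$, $D/10^4\le p<m$ and $4p/R\le\delta$. Note that every vector of $V_k+\delta B$ is within angle $\arcsin\delta$ of a vector of $V_k$.

If $\tan\theta\le2$, take $k=s$ and $\delta=\frac12\sin\theta$. Then $\arcsin\delta<\theta$. Also $\delta\ge\frac15\tan\theta$, so $\delta\sqrt{km}\ge D/5$, and \eqref{choice} holds.

If $\tan\theta>2$, take $\delta=1/2$ and $k=\lfloor\min\{s\tan^2\theta,m/112^2\}\rfloor$. Since $m\ge D\ge10^5s$, we have $k\ge4s$. The inequality in \eqref{choice} follows from $m\ge112^2k$ and $km\ge D^2/(2\cdot112^2)$. For $h\in V_k+\delta B$,
\[
\|h_{[2s]}\|_2^2\ge\frac{2s}k\|h_{[k]}\|_2^2\ge\frac{2s}k\cdot\frac34\|h\|_2^2
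\ge\frac32\|h\|_2^2\cot^2\theta>\|h\|_2^2\cos^2\theta,
\]
which gives the inclusion.
\end{proof}

Let $g$ be $\eta$-observing and take at most $M$ values. We first use $f=0$. A maximal subset of an $s$-dimensional unit ball with pairwise distances greater than $\eta$ has at least $\eta^{-s}$ points. Hence
\begin{equation}\label{static}
M\ge\eta^{-s}\ge64^s.
\end{equation}
By \cite[Lemma 10.12]{FR}, there are at least $(m/(4s))^{s/2}$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise intersections have size less than $s/2$. Their normalized indicator vectors are at distance greater than $1$ from each other, so $M\ge(m/(4s))^{s/2}$. With \eqref{static}, this gives
\[
H=s\ln(m/(4s))+s\ln(4e)\le3\ln M.
\]

It remains to prove $\ln M\ge cD\ln(1/\eta)$. By \eqref{static}, we may assume $D\ge10^5s$. Choose $k$ and $p$ by Lemma~\ref{parameters}. Let $\Pi$ be the orthogonal projection of $L^2(\R^m)$ onto the frequencies $\|\xi\|_2\le R$. By scaling, a sufficiently large closed cube $Q$ satisfies
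\[
\|1_Q-\Pi1_Q\|_{L^2}^2\le|Q|/(4M).
\]
The closures of the level sets of $g|_Q$ cover $Q$. One of them, $F$, therefore has $|F|\ge|Q|/M$. Then
\[
|F|=\langle\Pi1_F,1_Q\rangle+\langle1_F,1_Q-\Pi1_Q\rangle
\le\|\Pi1_F\|_{L^2}|Q|^{1/2}+|F|/2,
\]
and so $\|\Pi1_F\|_{L^2}^2\ge|F|/(4M)$. For $\mu=1_F\,dx$, Plancherel's theorem turns this into
\begin{equation}\label{low}
I(R)\ge I(\infty)/(4M).
\end{equation}

By Lemma~\ref{flow}(ii), no chord of a level set lies in $\{h\in\Gamma_\theta^\circ:\eta<\|h\|_2<1\}$. This set is open, so $F-F$ misses it too. In particular, $F-F$ misses $tZ$ for $4\eta\le t\le1/2$. Thus Lemma~\ref{growth} applies at every $r\in[R,R/(8\eta)]$.

Starting at $r=R$ and applying it repeatedly, we reach some $r>R/(8\eta)$ with $I(r)\ge(r/R)^{p/2}I(R)$. By \eqref{static}, \eqref{low} and $8\eta\le\sqrt\eta$,
\[
M^2\ge4M\ge(8\eta)^{-p/2}\ge\eta^{-p/4}.
\]
Since $p\ge D/10^4$, the proof is complete.

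\subsection{Proof of Theorem~\ref{stable}}

Define $\theta'\in(\theta,\pi/2)$ by $\tan\theta'=2\tan\theta$, and put $\gamma=\frac14\sin2\theta$. Then
\[
\sin(\theta'-\theta)=\frac{\tan\theta}{\sqrt{(1+\tan^2\theta)(1+4\tan^2\theta)}}\ge\gamma.
\]
Consequently,
\begin{equation}\label{slack}
h\in\Gamma_\theta\mbox{ and }\|u\|_2\le\gamma\|h\|_2\quad\mbox{imply}\quad h+u\in\Gamma_{\theta'}.
\end{equation}
Let $g$ be the sensor \eqref{sensor} built for the angle $\theta'$. Passing from $\theta$ to $\theta'$ at most doubles $D$, so $g$ has the stated number of bits.

Put $y=\Phi_f(x^0)+\zeta$ and $\Delta=5\|x^0-x^0_{[s]}\|_2+\epsilon$. Lemma~\ref{flow}(i) gives $\|y-\Phi_f(x^0_{[s]})\|_2\le\Delta$. Since $g(y)=b$ and $x^*$ solves $(P)$,
\[
\dist\big(\Phi_f(x^*),g^{-1}(b)\big)\le\Delta.
\]
Suppose that $\|x^*-x^0_{[s]}\|_2>\max\{\eta,10\Delta/\gamma\}$, and let $h=\Phi_f(x^*)-\Phi_f(x^0_{[s]})$. By Lemma~\ref{flow}(i),
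\[
h\in\Gamma_\theta,\qquad\eta/5\le\|h\|_2\le10,\qquad\gamma\|h\|_2>2\Delta.
\]
We can therefore choose $y^*\in g^{-1}(b)$ with $\|y^*-y-h\|_2\le\gamma\|h\|_2$. By \eqref{slack}, $y^*-y\in\Gamma_{\theta'}$. Since $\gamma\le1/4$, its length lies in $[\eta/8,16]$. This contradicts \eqref{separate} for $\theta'$, because $g(y^*)=g(y)$. Hence
\[
\|x^*-x^0\|_2\le\eta+10\Delta/\gamma+\|x^0-x^0_{[s]}\|_2,
\]
which is the required estimate with $C=201$.

\subsection{Proof of Theorem~\ref{dimension}}

Let $(E-E)\cap\Gamma_\theta=\emptyset$. Deleting the first $2s$ coordinates leaves each chord of $E$ with at least $\sin\theta$ times its length. This map is thus bi-Lipschitz on $E$, and $\dim E\le m-2s$. That proves $m-d\ge cD$ when $D<10^5s$.

Otherwise choose $k$ and $p$ by Lemma~\ref{parameters}, and suppose that $\dim E>m-p/2$. By Frostman's lemma and the Fourier formula for the energy \cite[Theorems 2.8 and 3.10]{M}, there is a probability measure $\mu$ on a compact set $F\subset\overline E$ with
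\[
\int|\widehat\mu(\xi)|^2\|\xi\|_2^{-p/2}d\xi<\infty.
\]
Dominated convergence gives $r^{-p/2}I(r)\to0$ as $r\to\infty$. On the other hand, $F-F$ misses the open cone $\Gamma_\theta^\circ$, so Lemma~\ref{growth} applies at every $r>0$. It produces a sequence $r_j\to\infty$ along which $r_j^{-p/2}I(r_j)$ is positive and increasing. This contradiction shows that $m-d\ge p/2\ge cD$.

For the opposite bound we use a self-similar set whose chord directions are close to those of a finite set, as in \cite{Ha}. Let $\theta'$ and $\gamma$ be as in \eqref{slack}. Let $g_0$ be the map of Lemma~\ref{color} for $\theta'$, with $M$ values. Put $q=2^J$ for a positive integer $J$. On $\{0,\dots,q-1\}^m$, the map
\[
x\mapsto\big(g_0(2^{-j}x)\big)_{0\le j<J+m}
\]
separates any two points whose difference is in $\Gamma_{\theta'}$. Its largest level set $X$ satisfies $\#X\ge q^mM^{-J-m}$ and $(X-X)\cap\Gamma_{\theta'}=\emptyset$. Define
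\[
\rho=\frac\gamma{4q\sqrt m},\qquad E=\Big\{\sum_{i\ge0}\rho^ix^{(i)}:\ x^{(i)}\in X\Big\}.
\]
Two different sequences give sums whose difference is a positive multiple of $h=x-y+u$, where $x\ne y$ belong to $X$ and $\|u\|_2\le q\sqrt m\,\rho/(1-\rho)\le\gamma/2$. In particular $\|h\|_2\ge1/2$, and so $\|u\|_2\le\gamma\|h\|_2$. If $h$ were in $\Gamma_\theta$, then \eqref{slack} would put $x-y$ in $\Gamma_{\theta'}$. Thus $E$ has no chord in $\Gamma_\theta$.

The same estimate shows that the pieces $x+\rho E$, $x\in X$, are disjoint. The dimension of $E$ therefore equals its similarity dimension:
\[
\dim E=\frac{\ln\#X}{\ln(1/\rho)}\ge\frac{Jm\ln2-(J+m)\ln M}{J\ln2+\ln(4\sqrt m/\gamma)}.
\]
Letting $J\to\infty$ gives $m-d\le\log_2M\le C(H+D)$.

Finally, let $g:\R^m\to\R^n$ be continuous and $0$-observing. Since $D\le m$, we may assume $n<m$. Some level set of $g$ in the ball $\frac12B$ has topological dimension at least $m-n$, and hence Hausdorff dimension at least $m-n$ \cite[Theorems VI\,7 and VII\,2]{HW}. By Lemma~\ref{flow}(ii), it has no chord in $\Gamma_\theta$. Therefore $n\ge m-d\ge cD$.

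\end{document}
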